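# A SHORT PROOF OF LOCAL AND LINEAR CONVERGENCE FOR THE SYMMETRIC SCHUBERT METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Marwil's symmetric Schubert method converges locally and linearly to a minimizer at which the Hessian is positive definite and Lipschitz continuous. We give a short, self-contained proof. The linear system defining the update is the set of normal equations for fitting an averaged Hessian, and a weighted sum of the errors in the matrix and in the iterate never increases. As in Marwil's proof, the gradient difference must be taken along the step used in the update. An example shows that the theorem is false for the different gradient difference printed in his algorithm.

## 1. INTRODUCTION

Let $f$ be twice continuously differentiable on an open convex set $D\subset R^n$, and put $g=\nabla f$. We seek a point $x^*\in D$ at which $g(x^*)=0$ and $H=\nabla^2f(x^*)$ is positive definite. The iteration is

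$$x_+=x-B^{-1}g(x),$$

where $B$ is symmetric and has the sparsity pattern of $\nabla^2 f$. Marwil [10] and Toint [13] obtained a symmetric version of Schubert's update [11] for $B$. Theorem 6.1 of [10] asserts local and linear convergence when $\nabla^2f$ satisfies a Lipschitz condition at $x^*$. Its proof uses eigenvalue bounds for the update system, an entrywise expansion of a Frobenius norm, and the bounded deterioration theorem of Broyden, Dennis and Moré [1].

The simplest earlier proof known to us comes from the theory of least-change secant updates [2], [3], [4], [9]; see also Toint [14]. It has three stages.

1. The update is shown to exist and to be the projection of $B$ onto the sparse symmetric matrices satisfying the secant equation.
2. The projection and an averaged Hessian give a bound on the growth of $\|B-H\|_F$.
3. The theorem of [1], or its proof, gives convergence. This is an induction that bounds the accumulated growth by a geometric series.

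We keep the averaged Hessian and shorten the rest. One least squares problem gives the existence of the update, its uniqueness, and the only inequality we need about it. The least-change characterization is not used. The third stage is replaced by the addition of two one-step inequalities. The whole proof consists of identity (2.1), Lemmas 2.2 and 4.1, and Section 6, and it quotes no result on quasi-Newton methods.

The ingredients have precedents. The least squares problem is dual to the least-change problem. Such duals are studied by Güler, Gürtuna and Shevchenko [7], and by Gower and Richtárik [6] under the name "constrain-and-approximate". Steihaug [12] treats the update system as a consistent semidefinite system. Our monotone quantity is the geometric series of [1] in telescoped form, and a similar weighted sum describes the starting neighborhood for Broyden's method in Lin, Ye and Zhang [8]. What is offered here is the shorter proof that results from combining these ideas.

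One correction to [10] is necessary. The update there uses a truncated step $s$. The proofs of its Lemma 4.1 and inequality (6.2) take $y=g(x+s)-g(x)$, but its printed algorithm sets $y=g(x_+)-g(x)$. We prove the theorem for the first definition, and show in Section 5 that it is false for the second. The two agree when nothing is truncated.

## 2. NOTATION AND TECHNICAL PRELIMINARIES

Vectors carry the Euclidean norm $\|\cdot\|$. Matrices carry the spectral norm $\|\cdot\|_2$, the Frobenius norm $\|\cdot\|_F$, and the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$.

The *pattern* is the set of positions $(i,j)$ at which $\nabla^2f$ does not vanish identically on $D$. It is symmetric, and it contains the diagonal because $H$ is positive definite. Let $V$ be the space of symmetric matrices that vanish outside the pattern. This is the space $S\cap Z$ of [10].

**Definition 2.1** For $s=(\rho_1,\dots,\rho_n)^T$, let $s_j$ be the vector obtained from $s$ by setting $\rho_i=0$ whenever $(j,i)$ is outside the pattern. Put

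$$W_j=e_js_j^T+s_je_j^T\in V .$$

If $X\in V$, then row $j$ of $X$ vanishes in the positions where $s$ and $s_j$ differ. Hence

$$\langle W_j,X\rangle=2e_j^TXs_j=2e_j^TXs\qquad (X\in V).\tag{2.1}$$

**Lemma 2.2** Suppose $\|\nabla^2f(x)-H\|_F\le L\|x-x^*\|$ on $D$. If $u,u+v\in D$, there is a $J\in V$ with

$$Jv=g(u+v)-g(u),\qquad \|J-H\|_F\le L\left(\|u-x^*\|+\tfrac12\|v\|\right).$$

Proof: Take $J=\int_0^1\nabla^2f(u+tv)\,dt$. The equation is the fundamental theorem of calculus. The bound follows by integrating $\|\nabla^2f(u+tv)-H\|_F\le L(\|u-x^*\|+t\|v\|)$. ∎

## 3. SYMMETRIC SCHUBERT UPDATE

Given $B\in V$ and $s,y\in R^n$, the update is

$$B_+=B+\sum_{j=1}^n\lambda_jW_j,\tag{3.1}$$

where $\lambda$ solves the linear system

$$\Big(B+\sum_{j=1}^n\lambda_jW_j\Big)s=y.\tag{3.2}$$

This is the update (3.3)–(3.4) of [10]. Indeed, $W_js=(s_j^Ts_j)e_j+\rho_js_j$, so (3.2) reads $K\lambda=y-Bs$ with

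$$K=\operatorname{diag}(s_1^Ts_1,\dots,s_n^Ts_n)+[\rho_1s_1,\dots,\rho_ns_n].$$

The matrix in [10, (3.4)] is $K$, with the diagonal entry set to 1 at each $j$ for which $s_j=0$. For such $j$ we have $W_j=0$. If $y=Js$ with $J\in V$, then (2.1) shows that the $j$th equation of (3.2) is $0=0$. Marwil's convention therefore only assigns the value 0 to unknowns that have no effect on $B_+$.

## 4. PROPERTIES OF THE UPDATE

**Lemma 4.1** Let $B,J\in V$, $s\in R^n$ and $y=Js$. Then (3.2) has a solution, every solution gives the same $B_+\in V$, and

$$\|B_+-J\|_F\le\|B-J\|_F.\tag{4.1}$$

Proof: Consider the linear least squares problem of minimizing $\|R\|_F$ over $\lambda$, where

$$R=B+\sum_j\lambda_jW_j-J\in V.$$

Its normal equations are $\langle W_j,R\rangle=0$ for all $j$. By (2.1) they say that $Rs=0$, which is (3.2). A linear least squares problem always has a solution, and its optimal residual is unique. That residual is $B_+-J$, and it is no larger than the residual $B-J$ at $\lambda=0$. ∎

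Although we do not need it, Marwil's matrix is also nonsingular. A null vector $\lambda$ has $\lambda_j=0$ whenever $s_j=0$, and Lemma 4.1 with $B=J=0$ gives $\sum_j\lambda_jW_j=0$. Thus $\lambda_j\rho_i+\lambda_i\rho_j=0$ throughout the pattern. The diagonal positions give $\lambda_i=0$ whenever $\rho_i\ne0$. If $s_j\neq0$, a position $(j,i)$ in the pattern with $\rho_i\neq0$ then gives $\lambda_j=0$.

## 5. THE ALGORITHM

Fix $M\ge2$. From $x\in D$ and $B\in V$, one iteration proceeds as follows.

1. Solve $B\Delta x=-g(x)$ and put $x_+=x+\Delta x$.
2. Form $s$ from $\Delta x$ by zeroing each component $i$ for which $|e_i^T\Delta x|<\|(\Delta x)_i\|/M$. Here $(\Delta x)_i$ is the restriction of $\Delta x$ to row $i$ of the pattern, as in Definition 2.1.
3. Put $y=g(x+s)-g(x)$.
4. Obtain $B_+$ from (3.1) and (3.2).

The only property of step 2 that the proof uses is

$$\|s\|\le\|\Delta x\|.\tag{5.1}$$

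In particular, one may take $s=\Delta x$, which avoids the extra gradient evaluation in step 3.

The next example justifies step 3 and is not part of the convergence proof. For the general effect of inaccurate secant conditions on sparse updates, see Dennis and Walker [5].

**Example 5.1** Suppose step 3 is replaced by $y=g(x_+)-g(x)$. Let $f(x)=\frac12x^THx$ on $R^4$, where $H$ is tridiagonal with diagonal entries 2 and off-diagonal entries 1. For every $M\ge2$, the method breaks down from starting pairs arbitrarily near $(0,H)$.

To see this, put $t=1/(4M)$, $p=3-2t-4t^2$ and $q=8-10t-16t^2$. Since $q>p>0$, there is an $a>0$ with $(1+t/a)^2p=q$. For small $\eta,\tau>0$, take

$$d=\tau(a,0,t,1)^T,\qquad B_0=H+\eta e_4e_4^T,\qquad x_0=-H^{-1}B_0d.$$

Then $\Delta x=d$, $g(x_1)=-\eta\tau e_4$, $s=\tau(a,0,0,1)^T$ and $y=Hd$. The update can change only the entries $(1,1)$, $(1,2)$, $(3,4)$, $(4,4)$ and their transposes. The equation $B_1s=y$ determines these, and gives

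$$B_1=\begin{pmatrix}2&1+t/a&0&0\\1+t/a&2&1&0\\0&1&2&1+2t\\0&0&1+2t&2+t\end{pmatrix},\qquad \det B_1=q-(1+t/a)^2p=0.$$

A nonzero null vector of $B_1$ has nonzero last component, since otherwise back substitution would make it zero. It is therefore not orthogonal to $g(x_1)$, and $B_1\Delta x=-g(x_1)$ has no solution.

## 6. CONVERGENCE

**Theorem 6.1** Let $f\in C^2(D)$, with $D$ open and convex. Let $x^*\in D$ satisfy $\nabla f(x^*)=0$, with $H=\nabla^2f(x^*)$ positive definite. Suppose there are $k_i>0$ such that

$$\|e_i^T(\nabla^2f(x)-H)\|\le k_i\|x-x^*\|\qquad(x\in D,\ i=1,\dots,n).$$

Then there are $\delta,\varepsilon>0$ with the following property. If $B_0\in V$, $\|B_0-H\|_2<\delta$ and $\|x_0-x^*\|<\varepsilon$, then the algorithm of Section 5, with $y=g(x+s)-g(x)$, is well defined, every $B_k$ is positive definite, and

$$\|x_{k+1}-x^*\|\le\tfrac12\|x_k-x^*\|\qquad(k\ge0).$$

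The same $\delta$ and $\varepsilon$ serve for every $M$, and for every other choice of $s$ satisfying (5.1).

Proof: Translate so that $x^*=0$, and let $\mu$ be the least eigenvalue of $H$. Take $L\ge(\sum_ik_i^2)^{1/2}$ so large that $D$ contains the ball $\|x\|\le\mu/L$. Lemma 2.2 holds with this $L$. Define

$$\Phi(x,B)=\|B-H\|_F+8L\|x\|.$$

Suppose $B\in V$ and $\Phi(x,B)\le\mu/3$. We show that one iteration is defined, at least halves $\|x\|$, and does not increase $\Phi$.

The eigenvalues of $B$ are at least $2\mu/3$, so $x_+$ is defined. Lemma 2.2 with $u=0$, $v=x$ gives $g(x)=Gx$ with $\|G-H\|_F\le\frac12L\|x\|$. Hence $Bx_+=(B-G)x$ and $\|B-G\|_F\le\Phi(x,B)$, so

$$\|x_+\|\le\frac{3\,\Phi(x,B)}{2\mu}\,\|x\|\le\tfrac12\|x\|.\tag{6.1}$$

By (5.1), $\|s\|\le\|x_+-x\|\le\frac32\|x\|$, and so $x+s\in D$. Lemma 2.2 with $u=x$, $v=s$ gives $y=Js$ with $J\in V$ and $\|J-H\|_F\le2L\|x\|$. By Lemma 4.1, $B_+\in V$ is defined, and

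$$\|B_+-H\|_F\le\|B-J\|_F+\|J-H\|_F\le\|B-H\|_F+4L\|x\|.\tag{6.2}$$

Adding $8L$ times (6.1) to (6.2) gives $\Phi(x_+,B_+)\le\Phi(x,B)$.

Thus the condition $\Phi\le\mu/3$ passes from each iteration to the next. It holds at the start if $\delta=\mu/(6\sqrt n)$ and $\varepsilon=\mu/(48L)$. ∎

## 7. CONCLUSION

The update cannot move $B$ away from the averaged Hessian, and the resulting growth in $\|B-H\|_F$ is offset by the decrease in $8L\|x-x^*\|$. Nothing else about the update enters the proof. In particular, the conditioning of (3.2), the threshold $M$, and Marwil's assumption that the diagonal of $\nabla^2f$ is nonzero throughout $D$ play no part. Since $\Phi$ never increases, (6.1) also bounds the convergence factor by $3\Phi(x_0,B_0)/(2\mu)$, which can be made as small as desired by reducing $\delta$ and $\varepsilon$.
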